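# How Efficiently Can Chores Be Allocated Truthfully?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study truthful mechanisms without money that allocate $m$ homogeneous divisible chores to $n\ge2$ agents with normalized additive costs. Li, Tao, Wang, Wu, Yang, and Zhou showed that, with two agents, every *smooth* truthful mechanism has an *efficiency ratio* of $0$: it guarantees no finite approximation of the optimal social cost. We remove the smoothness assumption and show that the optimal efficiency ratio is exactly $1/n$ for all $n\ge2$ and $m\ge3$. It is attained by an explicit mechanism that is also envy-free, proportional, and equitable.

The same mechanism achieves the ratio $1/n$ for every monotone symmetric norm of the agents' costs, including the makespan. When the number of chores is unrestricted, this is optimal for each such norm. Moreover, we characterize the cost profiles of truthful and equitable mechanisms for any number of agents, with no regularity assumption. Among these mechanisms, only ours has a positive efficiency ratio, up to its choices at ties and zero costs. Finally, for indivisible chores, we obtain the same guarantees ex-ante together with ex-post proportionality up to one chore.

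## 1 Introduction

A group that divides a set of tasks wants the division to be fair and the total burden to be small. The usual fairness requirements are *proportionality (PROP)*, *envy-freeness (EF)*, and *equitability*. When costs are private, the rule should also be *truthful*. For divisible items with normalized valuations, splitting every item equally meets all these requirements, but it ignores the preferences altogether. The *efficiency ratio* of a mechanism compares its outcome with the social optimum in the worst case, and so measures how much better one can do.

**Truthful Allocation of Goods.** For two agents, the efficiency ratio was studied by [GC10] and [HSTZ11]. The latter showed that *swap-dictatorial* mechanisms cannot beat $1/2$ as the number of goods grows. Better ratios were obtained by leaving some goods unallocated [CGG13b, Che16]. Later, [FWVP23] proved that every anonymous, smooth, and truthful two-agent mechanism that allocates all goods is swap-dictatorial. Here smooth means twice continuously differentiable in the reports.

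**Truthful Allocation of Chores.** Chores cannot be left unallocated. The work closest to ours, [LTW+25], transfers the above characterization to chores (their Theorem 4.6). It deduces that every smooth truthful mechanism for two agents has an efficiency ratio of $0$ (their Theorem 4.7, whose proof uses an unbounded number of chores). To our knowledge, no truthful mechanism with a positive efficiency ratio was known for any $n\ge2$ and $m\ge3$, and nothing ruled one out.

This leaves the following question.

> *What is the best efficiency ratio of a truthful mechanism for chores, and is it compatible with fairness?*

### 1.1 Our Contributions

Costs are additive and normalized, as in the divisible model of [LTW+25].

We first show that the optimal efficiency ratio is exactly $1/n$ for all $n\ge2$ and $m\ge3$. We give a truthful, EF, PROP, and equitable mechanism whose social cost is $1-(1-s)^n$ whenever the optimal social cost is $s$ (Theorem 3.1). No truthful mechanism has a better ratio, and no truthful mechanism satisfies a smaller continuous bound in terms of $s$ (Theorem 3.2). In particular, smoothness cannot be dropped from either Theorem 4.6 or Theorem 4.7 of [LTW+25], although the abstract of that paper states the ratio $0$ without it. We also strengthen their Theorem 4.7: continuity alone forces the ratio $0$, for any $n\ge2$ and already with three chores (Proposition 3.3).

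The mechanism rests on the observation that all agents assign cost $1$ to the set of all chores. A uniform share of this set can therefore replace money in a Groves-like scheme [Gro73]. These payments must add up to exactly what remains unallocated. We arrange this by implementing the optimum on only a fraction of every chore, where the fraction solves a differential equation.

Next, we characterize the costs that arise from truthful and equitable mechanisms for any number of agents (Theorem 3.4). It follows that our mechanism is essentially the only such mechanism with a positive efficiency ratio (Corollary 3.5).

We then consider other objectives. Our mechanism has ratio at least $1/n$ for all monotone symmetric norms at once. For each such norm, no larger ratio can be guaranteed for all $m$ (Theorem 4.1). Thus the optimal approximation factor for the makespan is also exactly $n$.

Finally, for indivisible chores, we obtain an ex-ante truthful, ex-ante EF, and ex-post PROP1 mechanism with the optimal ex-ante ratio (Theorem 5.1). For $n,m\ge3$, ex-post EF1 is incompatible with any positive ratio.

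We do not determine the optimal ratio for $m=2$, where we only show that it is at least $1/n$.

### 1.2 Other Related Work

**Payments and Money Burning.** Withheld resources replace payments in [CGG13a]. With actual money, scaling down an efficient allocation to balance the budget appears in, e.g., [MS18]. Our impossibility proofs use the payment argument of [Mye81] under a memoryless prior, in the spirit of the analysis of money burning in [HR08].

**Truthful Scheduling.** With payments, the optimal makespan approximation for fractional scheduling on unrelated machines is $(n+1)/2$ [CKK10, ACK+26]. In Section 4 we borrow from [ACK+26] the idea of hiding the relevant tasks in a large reservoir of tasks that some agent can perform for free. The model of [Kou14] has no payments, but it binds agents to their declared costs, which we do not assume.

**Indivisible Chores.** Ex-ante truthfulness is compatible with ex-post EF1 and Pareto optimality for restricted additive costs [SC25] and for bi-valued costs [LTW+25]. For general additive costs, [LTWZ26] obtain constant ex-post approximations of the maximin share. These guarantees are incomparable with Theorem 5.1.

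## 2 Preliminaries

Let $N=[n]$, with $n\ge2$, be the set of agents, and let $O=\{o_1,\dots,o_m\}$ be the set of chores. We reserve $\mathcal O(\cdot)$ for asymptotic notation.

### 2.1 Homogeneous Divisible Items

A *bundle* is a vector $x\in[0,1]^O$, and $\mathbf 1_O$ is the all-ones bundle. An *allocation* $\mathbf x=(x_1,\dots,x_n)$ consists of bundles with $\sum_i x_i=\mathbf 1_O$. For $h\in\mathbb R^O$, write $h(x)=\sum_o h(o)x(o)$. Each agent $i$ has a cost function $c_i$ in
$$\Delta=\{c\in\mathbb R_{\ge0}^O \mid c(\mathbf 1_O)=1\}.$$
Let $e_o\in\Delta$ be the unit vector of chore $o$. The *social cost* of $\mathbf x$ is $\sum_i c_i(x_i)$, and its minimum on a profile $\mathbf c\in\Delta^n$ is
$$s(\mathbf c)=\sum_{o\in O}\min_{i\in N}c_i(o)\in[0,1].$$

**Definition 2.1 (Fairness).** An allocation is *EF* if $c_i(x_i)\le c_i(x_j)$ for all $i,j$. It is *PROP* if $c_i(x_i)\le1/n$ for all $i$. It is *equitable* if $c_i(x_i)=c_j(x_j)$ for all $i,j$.

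A norm $\nu$ on $\mathbb R^n$ is *symmetric* if it is invariant under permutations of the coordinates, and *monotone* if $0\le u\le v$ implies $\nu(u)\le\nu(v)$. We scale it so that $\nu(1,\dots,1)=1$. Averaging over cyclic shifts and using monotonicity, we get
$$\frac1n\sum_i u_i\le\nu(u)\le\max_i u_i\qquad\text{for } u\ge0.\tag{1}$$
Let $\mathsf{OPT}_\nu(\mathbf c)$ be the minimum of $\nu(c_1(x_1),\dots,c_n(x_n))$ over all allocations. By (1), $s(\mathbf c)/n\le\mathsf{OPT}_\nu(\mathbf c)\le s(\mathbf c)$.

### 2.2 Mechanisms

For fixed $n$ and $m$, a *mechanism* $\mathcal M$ maps each profile in $\Delta^n$ to an allocation, in which agent $i$ receives $\mathcal M_i(\mathbf c)$. We assume neither continuity nor measurability. Let $\mathsf{SC}(\mathcal M,\mathbf c)=\sum_i c_i(\mathcal M_i(\mathbf c))$.

**Definition 2.2 (Truthfulness).** $\mathcal M$ is *truthful* if $c_i(\mathcal M_i(\mathbf c))\le c_i(\mathcal M_i(\hat c_i,c_{-i}))$ for all $\mathbf c\in\Delta^n$, $i\in N$, and $\hat c_i\in\Delta$.

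**Definition 2.3 (Efficiency Ratio).** The *efficiency ratio* of $\mathcal M$ is the largest $\delta\in[0,1]$ such that $\delta\cdot\mathsf{SC}(\mathcal M,\mathbf c)\le s(\mathbf c)$ for all $\mathbf c$. Its *$\nu$-efficiency ratio* is the largest $\delta\in[0,1]$ such that $\delta\cdot\nu\big((c_i(\mathcal M_i(\mathbf c)))_{i\in N}\big)\le\mathsf{OPT}_\nu(\mathbf c)$ for all $\mathbf c$.

A randomized mechanism satisfies a property *ex-ante* if its expected allocation does, and *ex-post* if every allocation in its support does. Our impossibility results therefore also cover ex-ante truthful mechanisms.

We write $R\sim\mathsf{Geo}(\pi)$, for $\pi\in(0,1)$, if $\Pr[R=r]=(1-\pi)\pi^{r-1}$ for $r\ge1$. Its mean is $1/(1-\pi)$, and the minimum of $n$ independent copies has distribution $\mathsf{Geo}(\pi^n)$. For every $g:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$, shifting the index of summation gives
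$$\mathbb E[g(R-1)]=(1-\pi)g(0)+\pi\,\mathbb E[g(R)].\tag{2}$$

## 3 Homogeneous Divisible Items

In this section, we present our mechanism $\mathcal M^*$ and show that it is optimal. For $s\in[0,1]$, let
$$\varphi(s)=\frac{1-(1-s)^n}{n},\qquad\text{so that}\qquad\varphi'(s)=(1-s)^{n-1}.$$
The function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\varphi(s)\le\min\{s,1/n\}$. It solves the equation $(1-s)\varphi'(s)+n\varphi(s)=1$.

Given a profile $\mathbf c$, let $s=s(\mathbf c)$. Let $\mathbf z$ be the allocation that splits each chore equally among the agents with the least cost for it, so that $\sum_i c_i(z_i)=s$. The mechanism gives agent $i$ the bundle
$$x_i=\varphi'(s)\,z_i+p_i\,\mathbf 1_O,\qquad\text{where}\quad p_i=\varphi(s)-\varphi'(s)\,c_i(z_i).\tag{3}$$

To see that $\mathbf x$ is feasible, note first that concavity gives $p_i\ge\varphi(s)-s\varphi'(s)\ge0$. Moreover, for every chore $o$,
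$$\sum_i x_i(o)=\varphi'(s)+n\varphi(s)-s\varphi'(s)=1.$$
The allocation is computed with $\mathcal O(nm)$ arithmetic operations, and $\mathcal M^*$ is anonymous.

**Theorem 3.1.** *For all $n\ge2$ and $m\ge1$, the following statements hold:*

1. *$\mathcal M^*$ is truthful.*
2. *$\mathcal M^*$ is equitable, PROP, and EF, and every agent has cost $\varphi(s(\mathbf c))$.*
3. *The efficiency ratio of $\mathcal M^*$ is at least $1/n$, and so is its $\nu$-efficiency ratio for every monotone symmetric norm $\nu$.*

*Proof.* Fix a profile $\mathbf c$. Since $c_i(\mathbf 1_O)=1$, (3) gives $c_i(x_i)=\varphi(s)$ for every $i$.

**Truthfulness.** Suppose that agent $i$ reports $\hat c_i$, and let $\hat s$, $\hat{\mathbf z}$, $\hat{\mathbf x}$ be the resulting quantities. We have $\hat s=\hat c_i(\hat z_i)+\sum_{j\ne i}c_j(\hat z_j)$. Hence
$$
\begin{aligned}
c_i(\hat x_i)&=\varphi(\hat s)+\varphi'(\hat s)\big(c_i(\hat z_i)-\hat c_i(\hat z_i)\big)\\
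&=\varphi(\hat s)+\varphi'(\hat s)\Big(\sum_{j\in N}c_j(\hat z_j)-\hat s\Big)\\
&\ge\varphi(\hat s)+\varphi'(\hat s)(s-\hat s)\ \ge\ \varphi(s).
\end{aligned}
$$
The first inequality holds because $s$ is the minimum social cost and $\varphi'\ge0$. The second holds by concavity.

**Fairness.** All agents have cost $\varphi(s)\le1/n$, which gives equitability and PROP. Since $z_j$ contains only chores for which $j$ has the least cost,
$$c_i(x_j)=\varphi(s)+\varphi'(s)\big(c_i(z_j)-c_j(z_j)\big)\ge\varphi(s)=c_i(x_i).$$

**Efficiency.** The social cost is $n\varphi(s)\le ns$. The $\nu$-norm of the cost vector is $\varphi(s)\le s\le n\cdot\mathsf{OPT}_\nu(\mathbf c)$. ∎

### 3.1 Efficiency Ratio

In this subsection, we show that three chores suffice to match the guarantee of $\mathcal M^*$.

**Theorem 3.2.** *Let $n\ge2$ and $m\ge3$, and let $\mathcal M$ be a truthful mechanism. The following statements hold:*

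1. *The efficiency ratio of $\mathcal M$ is at most $1/n$.*
2. *Let $h:[0,1]\to\mathbb R$ be continuous, with $h(s)\le1-(1-s)^n$ for all $s$. If $\mathsf{SC}(\mathcal M,\mathbf c)\le h(s(\mathbf c))$ for all $\mathbf c$, then $h(s)=1-(1-s)^n$ for all $s$.*

*Proof.* Let $b_1=o_2$, and let $b_i=o_3$ for $i\ge2$. Fix $\theta,\pi\in(0,1)$. For integers $r\ge0$, define
$$c_i^r=(1-\theta^r)\,e_{o_1}+\theta^r e_{b_i}.$$
Draw independent $R_1,\dots,R_n\sim\mathsf{Geo}(\pi)$, and let $c_i=c_i^{R_i}$. Every chore other than $o_1$ is free for some agent, so $s(\mathbf c)=1-\theta^{\min_iR_i}$. Consequently,
$$\mathbb E[s(\mathbf c)]=1-\frac{\theta(1-\pi^n)}{1-\theta\pi^n}=\frac{1-\theta}{1-\theta\pi^n}.\tag{4}$$

Fix an agent $i$ and the reports of the others. Let $x^r$ be the bundle of agent $i$ on report $c_i^r$, and let $g(r)=c_i^r(x^r)$. For $r\ge1$, we have $c_i^r=\theta c_i^{r-1}+(1-\theta)e_{o_1}$. Truthfulness gives $c_i^{r-1}(x^r)\ge g(r-1)$, and hence
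$$g(r)\ge\theta g(r-1)+(1-\theta)\,x^r(o_1).$$
By (2), $\mathbb E[g(R_i-1)]\ge\pi\,\mathbb E[g(R_i)]$. Therefore
$$(1-\theta\pi)\,\mathbb E[g(R_i)]\ge(1-\theta)\,\mathbb E[x^{R_i}(o_1)].$$
We average over the other reports and sum over $i$. Since $o_1$ is fully allocated,
$$\mathbb E[\mathsf{SC}(\mathcal M,\mathbf c)]\ge\frac{1-\theta}{1-\theta\pi}.\tag{5}$$

By (4) and (5), the efficiency ratio is at most $(1-\theta\pi)/(1-\theta\pi^n)$. Letting $\theta\to1$ and then $\pi\to1$ proves the first statement.

For the second statement, take $\pi=\theta$. Then $\Pr[1-\theta^{R_i}>1-\theta^r]=\theta^r$ for every integer $r\ge0$. So, as $\theta\to1$, the variable $s(\mathbf c)$ converges in distribution to the minimum $U$ of $n$ independent uniform variables on $[0,1]$. By (5), $\mathbb E[h(s(\mathbf c))]\ge1/(1+\theta)$, and thus $\mathbb E[h(U)]\ge1/2$.

On the other hand, $1-(1-s)^n$ is the distribution function of $U$, so $\mathbb E[1-(1-U)^n]=1/2$. The continuous function $1-(1-s)^n-h(s)$ is non-negative, and $U$ has positive density on $(0,1)$. Hence this function vanishes identically. ∎

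We next explain why the smooth case behaves differently. With two agents, a mechanism is *swap-dictatorial* if there is a set $D$ of bundles such that agent $1$ always receives $(x_1+\mathbf 1_O-x_2)/2$, where $x_i\in\arg\min_{x\in D}c_i(x)$.

**Proposition 3.3.** *Let $m\ge3$. The following statements hold:*

1. *For every $n\ge2$, a mechanism that is continuous on $\Delta$ in each agent's report has an efficiency ratio of $0$, whether or not it is truthful.*
2. *For $n=2$, every swap-dictatorial mechanism has an efficiency ratio of $0$. Hence $\mathcal M^*$ is anonymous and truthful, but not swap-dictatorial.*

*Proof.* Suppose that the ratio is positive. Then every agent has cost $0$ whenever $s(\mathbf c)=0$. We display only the first three coordinates, and all other chores have cost $0$.

For the first statement, let $c_1=(1,0,0)$, $c_2=(0,0,1)$, and $c_j=(0,1,0)$ for $j\ge3$. If $c_1$ is replaced by $(1-\varepsilon,\varepsilon,0)$, the optimum is $0$ and agent $2$ must receive all of $o_2$. If instead $c_2$ is replaced by $(0,\varepsilon,1-\varepsilon)$, agent $1$ must receive all of $o_2$. Letting $\varepsilon\to0$ contradicts continuity.

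For the second statement, on $c_1=(\frac12,0,\frac12)$ and $c_2=(0,1,0)$, agent $1$ must receive $(0,1,0)$. This forces $x_1=(0,1,0)$, so $D$ contains a bundle with these first three coordinates. Now take $c_1=(1-2\varepsilon,\varepsilon,\varepsilon)$ and $c_2=(0,\frac12,\frac12)$, for which the optimum is $2\varepsilon$. We have $c_1(x_1)\le\varepsilon$, and so $x_1(o_2)+x_1(o_3)\le1$. Agent $2$ receives at least $(\mathbf 1_O-x_1)/2$, which costs at least $1/4$. The ratio is thus at most $8\varepsilon$ for every small $\varepsilon>0$, a contradiction. ∎

### 3.2 Characterization

In this subsection, we assume that $m\ge2$ and consider equitable mechanisms for any number of agents. Such a mechanism has a *common cost* $C(\mathbf c)=c_i(\mathcal M_i(\mathbf c))$, which does not depend on $i$. For $y\in\Delta$, write $\mathbf y=(y,\dots,y)$.

**Theorem 3.4.** *A function $C:\Delta^n\to\mathbb R$ is the common cost of a truthful and equitable mechanism iff both of the following conditions hold:*

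1. *For all $i$ and $c_{-i}$, there is a set $D$ of bundles such that $C(c_i,c_{-i})=\min_{x\in D}c_i(x)$ for every $c_i\in\Delta$.*
2. *The function $G=1-nC$ satisfies $G((1-\lambda)\mathbf y+\lambda\mathbf c)=\lambda^nG(\mathbf c)$ for all $\mathbf c\in\Delta^n$, $y\in\Delta$, and $\lambda\in[0,1]$.*

The first condition says that each agent chooses from a menu. The content of the theorem is that the scaling law in the second condition is exactly what makes the chosen bundles fit together.

*Proof.* We begin with consequences of the first condition. It makes $C$ $1$-Lipschitz in each $c_i$ with respect to the $\ell_1$-distance, and hence Lipschitz on $\Delta^n$. Call a profile *regular* if it lies in the relative interior of $\Delta^n$ and $C$ is differentiable there. By Rademacher's theorem, almost every profile is regular.

Let $\mathbf c$ be regular, and for each $i$ let $x_i$ attain the minimum in the first condition. The function $\hat c_i\mapsto\hat c_i(x_i)-C(\hat c_i,c_{-i})$ is non-negative and vanishes at $c_i$, so its derivative there is zero. This gives
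$$\nabla_iC(\mathbf c)\cdot(c_i-y)=C(\mathbf c)-y(x_i)\qquad\text{for every }y\in\Delta.\tag{6}$$
Summing over $i$, we obtain
$$\nabla G(\mathbf c)\cdot(\mathbf c-\mathbf y)=nG(\mathbf c)+n\Big(y\Big(\sum_ix_i\Big)-1\Big).$$
Therefore $\sum_ix_i=\mathbf 1_O$ iff
$$\nabla G(\mathbf c)\cdot(\mathbf c-\mathbf y)=nG(\mathbf c)\qquad\text{for every }y\in\Delta.\tag{7}$$

**Necessity.** Let $\mathcal M$ be truthful and equitable. The first condition holds with $D=\{\mathcal M_i(\hat c_i,c_{-i})\mid\hat c_i\in\Delta\}$. Taking $x_i=\mathcal M_i(\mathbf c)$ shows that (7) holds at every regular profile.

Fix $y$, and write $\mathbf c^\lambda=(1-\lambda)\mathbf y+\lambda\mathbf c$. For each $\lambda\in(0,1]$, the map $\mathbf c\mapsto\mathbf c^\lambda$ is a homothety, so $\mathbf c^\lambda$ is regular for almost every $\mathbf c$. By Fubini's theorem, for almost every $\mathbf c$, the profile $\mathbf c^\lambda$ is regular for almost every $\lambda$.

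For such a $\mathbf c$, the function $\gamma(\lambda)=G(\mathbf c^\lambda)$ is Lipschitz. By (7), for almost every $\lambda$,
$$\lambda\gamma'(\lambda)=\nabla G(\mathbf c^\lambda)\cdot(\mathbf c^\lambda-\mathbf y)=n\gamma(\lambda).$$
Thus $\gamma(\lambda)/\lambda^n$ is constant on $(0,1]$. The second condition follows for all $\mathbf c$ and $\lambda$ by continuity.

**Sufficiency.** At a regular profile, taking the left derivative of the second condition at $\lambda=1$ gives (7). So the minimizers $x_i$ form an allocation, which we take as $\mathcal M(\mathbf c)$. For all $i$ and $\hat c_i$, it satisfies
$$c_i(\mathcal M_i(\mathbf c))=C(\mathbf c)\qquad\text{and}\qquad\hat c_i(\mathcal M_i(\mathbf c))\ge C(\hat c_i,c_{-i}).\tag{8}$$
For any other $\mathbf c$, choose regular profiles converging to $\mathbf c$ whose allocations also converge, and let $\mathcal M(\mathbf c)$ be the limit. Then (8) persists by the continuity of $C$. Its first part gives equitability, and the two parts together give truthfulness. ∎

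**Corollary 3.5.** *Let $m\ge2$, and let $\mathcal M$ be truthful and equitable with a positive efficiency ratio. Then every agent has cost $\varphi(s(\mathbf c))$ on every profile. Moreover, $\mathcal M(\mathbf c)=\mathcal M^*(\mathbf c)$ whenever all costs are positive and every chore has a unique cheapest agent.*

*Proof.* Let $s=s(\mathbf c)$. If $s=0$, the positive ratio gives $G(\mathbf c)=1$. If $s=1$, all agents have the same cost function, and the scaling law with $\lambda=0$ gives $G(\mathbf c)=0$. Otherwise, define
$$y(o)=\frac{\min_jc_j(o)}{s}\qquad\text{and}\qquad d_i=\frac{c_i-sy}{1-s}.$$
Then $y,d_i\in\Delta$, $s(\mathbf d)=0$, and $\mathbf c=s\mathbf y+(1-s)\mathbf d$. Hence $G(\mathbf c)=(1-s)^nG(\mathbf d)=(1-s)^n$. In all three cases, $C(\mathbf c)=\varphi(s)$.

Near a profile with positive costs and no ties, $s(\cdot)$ is affine, so the profile is regular. Equation (6) with $y=e_o$ then determines each $x_i(o)$ from $C$, and $\mathcal M^*$ has the same common cost. ∎

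## 4 Homogeneous Divisible Items with Norm Objectives

In this section, we show that the guarantee of $\mathcal M^*$ is optimal for every monotone symmetric norm. The instances of Theorem 3.2 do not show this directly, because there the social optimum typically puts its entire cost on one agent. We need instances whose optimum is balanced. These have many chores, and we must account for mechanisms that link the allocations of different chores.

**Theorem 4.1.** *Fix $n\ge2$ and a monotone symmetric norm $\nu$. If for every $m$ there is a truthful mechanism with $\nu$-efficiency ratio at least $\delta$, then $\delta\le1/n$.*

*Proof.* Assume that $\delta>0$. Fix $\pi\in(0,1)$ and an integer $k\ge2$, and set $\ell=k^4$ and $\eta=\ell^{-2}$. The constants in $\mathcal O(\cdot)$ depend only on $n$, $\delta$, and $\pi$.

There are $\ell+2$ chores: a set $L$ of $\ell$ ordinary chores and two special chores. Let $b_1$ be the first special chore, and let $b_2=\dots=b_n$ be the second. Let $\mathcal M$ be the assumed mechanism for $m=\ell+2$. Given $t_i\in\mathbb Z_{\ge0}^L$, agent $i$ has the cost function
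$$c_i=\frac1{w_i}\Big(e_{b_i}+\eta\sum_{o\in L}t_i(o)\,e_o\Big),\qquad\text{where}\quad w_i=1+\eta\sum_{o\in L}t_i(o).$$
Write $\mathbf x=\mathcal M(\mathbf c)$ and $V_i=c_i(x_i)/\eta$.

For $\rho\in[0,k/\ell]$, we define a distribution $\mathcal P_\rho$ on profiles. Each $o\in L$ independently receives a label $\tau_o$. The label equals $0$ with probability $\rho$, and equals each $j\in N$ with probability $q=(1-\rho)/n$. Independently of the labels, draw independent $R_{j,o}\sim\mathsf{Geo}(\pi)$, and set
$$t_j(o)=\begin{cases}0,&\tau_o=j,\\ R_{j,o},&\text{otherwise}.\end{cases}$$
The chores with a nonzero label form the reservoir, and each of them is free for one agent. The following lemma, proved in Section 4.1, bounds the cost caused by the remaining chores.

**Lemma 4.2.** *Under $\mathcal P_{k/\ell}$, we have $\mathbb E\big[\sum_iV_i\big]\ge\dfrac{k}{1-\pi}-\mathcal O(1)$.*

We compare this with the following allocation $\mathbf z$. Each special chore goes to an agent for whom it is free. Each $o\in L$ is split equally among the agents minimizing $t_j(o)$. Since $w_i\ge1$, agent $i$ has cost at most $\eta\Lambda_i$, where
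$$\Lambda_i=\sum_{o\in L}t_i(o)z_i(o).$$

This is a sum of $\ell$ independent terms, and the term of $o$ vanishes unless $\tau_o=0$. Under $\mathcal P_{k/\ell}$, symmetry gives $\mathbb E[\Lambda_i]=k/(n(1-\pi^n))$. Also, $\operatorname{Var}(\Lambda_i)\le k\,\mathbb E[R_{i,o}^2]=\mathcal O(k)$. Hence
$$\mathbb E\big[\max_i\Lambda_i\big]\le\frac{k}{n(1-\pi^n)}+\mathcal O(\sqrt k).$$

By (1) and the guarantee of $\mathcal M$, every profile satisfies
$$\frac{\delta\eta}{n}\sum_iV_i\le\mathsf{OPT}_\nu(\mathbf c)\le\eta\max_i\Lambda_i.\tag{9}$$
Taking expectations and applying Lemma 4.2, we obtain
$$\delta\Big(\frac k{1-\pi}-\mathcal O(1)\Big)\le\frac k{1-\pi^n}+\mathcal O(\sqrt k).$$
Letting $k\to\infty$ gives $\delta\le(1-\pi)/(1-\pi^n)$. Letting $\pi\to1$ concludes the proof. ∎

### 4.1 Proof of Lemma 4.2

We increase $\rho$ from $0$ to $k/\ell$ and track the rescaled costs
$$W_i=w_iV_i=\sum_{o\in L}t_i(o)x_i(o)+\frac{x_i(b_i)}{\eta}.$$
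Write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. All estimates below are uniform in $\rho\in[0,k/\ell]$.

**Moment bounds.** Let $\sigma=\sum_{o\in L}\min_jt_j(o)$. Then $\sum_i\Lambda_i=\sigma$, so the pointwise inequality (9) gives $V_i\le(n/\delta)\sigma$.

The number $B$ of chores with label $0$ is binomial with mean at most $k$, so $\mathbb E[B^4]=\mathcal O(k^4)$. Given the labels, $\sigma$ is a sum of $B$ geometric variables. Minkowski's inequality therefore gives $\|\sigma\|_4=\mathcal O(k)$. It also gives $\|w_i-1\|_4=\mathcal O(\eta\ell)=\mathcal O(1/\ell)$. By the Cauchy–Schwarz inequality,
$$\|W_i\|_2=\mathcal O(k)\qquad\text{and}\qquad\mathbb E[W_i-V_i]=\mathcal O(k/\ell).\tag{10}$$

**The derivative.** Let $F_i(\rho)=\mathbb E[W_i]$ under $\mathcal P_\rho$. The expectation of $W_i$ given all the labels is finite and does not depend on $\rho$. So $F_i$ is a polynomial in $\rho$. For $\rho>0$, let $a_{i,o}(j)=\mathbb E[W_i\mid\tau_o=j]$. Differentiating the product distribution of the labels gives
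$$F_i'(\rho)=\sum_{o\in L}\big(a_{i,o}(0)-a_{i,o}(i)\big)+\sum_{o\in L}\Big(a_{i,o}(i)-\frac1n\sum_{j\in N}a_{i,o}(j)\Big).\tag{11}$$

**The first sum.** Fix $i$ and $o$, and condition on all random variables except $\tau_o$ and $R_{i,o}$. Let $g(r)$ and $x^r$ be the values of $W_i$ and $x_i$ when $t_i(o)=r$ and $t_j(o)=R_{j,o}$ for all $j\ne i$. Then $W_i=g(R_{i,o})$ if $\tau_o=0$, and $W_i=g(0)$ if $\tau_o=i$.

An agent with $t_i(o)=r-1$ who reports $r$ instead has rescaled cost $g(r)-x^r(o)$. Truthfulness thus gives $x^r(o)\le g(r)-g(r-1)$. The function $g$ grows at most linearly, so (2) yields
$$\mathbb E[x^{R_{i,o}}(o)]\le(1-\pi)\big(\mathbb E[g(R_{i,o})]-g(0)\big).$$
Removing the conditioning, we get
$$a_{i,o}(0)-a_{i,o}(i)\ge\frac{\mathbb E[x_i(o)\mid\tau_o=0]}{1-\pi}.$$
Every chore is fully allocated. Hence the first sums in (11), added over all $i$, total at least $\ell/(1-\pi)$.

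**The second sum.** This sum equals $\mathbb E[W_iY_i]/q$, where
$$Y_i=\sum_{o\in L}\Big(\mathbf 1[\tau_o=i]-\frac1n\mathbf 1[\tau_o\ne0]\Big).$$
The summands of $Y_i$ are independent, have mean zero, and lie in $[-1,1]$. So $\|Y_i\|_2\le\sqrt\ell=k^2$. Since $q\ge1/(2n)$, the Cauchy–Schwarz inequality and (10) bound the second sum by $\mathcal O(k^3)$ in absolute value.

Combining the two estimates,
$$\sum_iF_i'(\rho)\ge\frac{\ell}{1-\pi}-\mathcal O(k^3).$$
We integrate over $[0,k/\ell]$, an interval of length $k^{-3}$, and use $F_i(0)\ge0$. This gives $\sum_iF_i(k/\ell)\ge k/(1-\pi)-\mathcal O(1)$. The second estimate in (10) completes the proof. ∎

## 5 Indivisible Items

In this section, chores are indivisible, and an allocation is a partition $(A_1,\dots,A_n)$ of $O$. It is *PROP1* if every nonempty $A_i$ contains a chore $o$ with $c_i(A_i\setminus\{o\})\le1/n$. It is *EF1* if, for all $i,j$ with $A_i\ne\emptyset$, some $o\in A_i$ satisfies $c_i(A_i\setminus\{o\})\le c_i(A_j)$.

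**Theorem 5.1.** *Suppose that costs are additive and normalized. There is a randomized mechanism that is ex-ante truthful, ex-ante EF, and ex-ante equitable, and has an ex-ante efficiency ratio of at least $1/n$. Ex-post, every nonempty $A_i$ contains a chore $o$ such that*
$$c_i(A_i\setminus\{o\})\le\varphi(s(\mathbf c))\le\min\{s(\mathbf c),1/n\}.$$
*In particular, the mechanism is ex-post PROP1. For $m\ge3$, no ex-ante truthful mechanism has a larger ex-ante efficiency ratio.*

*Proof.* We round $\mathbf x=\mathcal M^*(\mathbf c)$ by the standard slot construction [ST93, BCKM13]. For each agent $i$, fill slots of capacity $1$ with the fractions in $x_i$, in order of non-increasing cost. A fraction may be split between consecutive slots. All slots of $i$ except possibly the last are full.

This defines a fractional matching between chores and slots that fully covers every chore. The bipartite matching polytope is integral, so this fractional matching is a convex combination of matchings, each of which covers every chore. Sample one of them, and give each chore to the owner of its slot. The expected allocation is $\mathbf x$, so the ex-ante claims follow from Theorems 3.1 and 3.2.

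A chore matched to slot $r+1$ of agent $i$ costs at most the total cost of the fractions in slot $r$, because that slot is full and contains only weakly costlier chores. Hence the chores matched to slots $2,3,\dots$ together cost at most $c_i(x_i)=\varphi(s(\mathbf c))$. Remove the chore in the first slot, or any chore of $A_i$ if that slot is unmatched. ∎

We remark that PROP1 cannot be replaced by EF1 when $n,m\ge3$, even without truthfulness. This reflects the unbounded price of EF1 for chores [SCD21]. To see it, let $c_1=(\varepsilon,\varepsilon,1-2\varepsilon,0,\dots,0)$ and $c_j=(\frac12,\frac12,0,\dots,0)$ for $j\ge2$. If agent $1$ receives both $o_1$ and $o_2$, then EF1 fails toward another agent who does not hold $o_3$. So every EF1 allocation has social cost at least $1/2$, whereas $s(\mathbf c)=2\varepsilon$.

Finally, the guarantee on the social cost does not need additivity. Let each $c_i:2^O\to\mathbb R_{\ge0}$ be arbitrary, subject to $c_i(\emptyset)=0$ and $c_i(O)=1$. Let $\mathbf z$ be a partition of minimum social cost $s\le1$. Read (3) as a lottery that implements $\mathbf z$ with probability $\varphi'(s)$ and gives all chores to agent $i$ with probability $p_i$. The feasibility and truthfulness calculations of Section 3 apply unchanged. The lottery is therefore truthful in expectation, and every agent has expected cost $\varphi(s)\le\min\{s,1/n\}$.

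## References

[ACK+26] G. Anastasiadis, G. Christodoulou, E. Koutsoupias, A. Kovács, and C. Schecker. Tight bounds for fractional and randomized truthful scheduling. arXiv:2611.06642, 2026.

[BCKM13] E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom. Designing random allocation mechanisms: Theory and applications. *American Economic Review*, 2013.

[CGG13a] R. Cole, V. Gkatzelis, and G. Goel. Mechanism design for fair division: Allocating divisible items without payments. In *EC*, 2013.

[CGG13b] R. Cole, V. Gkatzelis, and G. Goel. Positive results for mechanism design without money. In *AAMAS*, 2013.

[Che16] Y. K. Cheung. Better strategyproof mechanisms without payments or prior: An analytic approach. In *IJCAI*, 2016.

[CKK10] G. Christodoulou, E. Koutsoupias, and A. Kovács. Mechanism design for fractional scheduling on unrelated machines. *ACM Transactions on Algorithms*, 2010.

[FWVP23] R. Freeman, J. Witkowski, J. Wortman Vaughan, and D. M. Pennock. An equivalence between fair division and wagering mechanisms. *Management Science*, 2023.

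[GC10] M. Guo and V. Conitzer. Strategy-proof allocation of multiple items between two agents without payments or priors. In *AAMAS*, 2010.

[Gro73] T. Groves. Incentives in teams. *Econometrica*, 1973.

[HR08] J. D. Hartline and T. Roughgarden. Optimal mechanism design and money burning. In *STOC*, 2008.

[HSTZ11] L. Han, C. Su, L. Tang, and H. Zhang. On strategy-proof allocation without payments or priors. In *WINE*, 2011.

[Kou14] E. Koutsoupias. Scheduling without payments. *Theory of Computing Systems*, 2014.

[LTW+25] B. Li, B. Tao, F. Wang, X. Wu, M. Yang, and S. Zhou. When is truthfully allocating chores no harder than goods? arXiv:2505.01629, 2025.

[LTWZ26] Z. Lin, B. Tao, X. Wu, and Y. Zhang. Truthful-in-expectation MMS allocations for chores. arXiv:2609.35280, 2026.

[MS18] D. Mishra and T. Sharma. A simple budget-balanced mechanism. *Social Choice and Welfare*, 2018.

[Mye81] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

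[SC25] A. Sun and B. Chen. Randomized strategyproof mechanisms with best of both worlds fairness and efficiency. *European Journal of Operational Research*, 2025.

[SCD21] A. Sun, B. Chen, and X. V. Doan. Connections between fairness criteria and efficiency for allocating indivisible chores. In *AAMAS*, 2021.

[ST93] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 1993.
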